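# The Safety of Locally Optimal Models Is Determined by the Stretch of Demi-Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function approximates Kolmogorov complexity ($K$) *safely*, with base $b>1$, if it overshoots by $k$ bits with probability $O(b^{-k})$. We ask whether an iterative method, such as gradient descent, can have this guarantee from every starting point, against all sources with a given, sufficiently large polynomial time bound. We consider methods whose steps are given by computable families of polynomial-size circuits and which reach a local optimum on most data, with no limit on the number of steps. We prove that the supremum of the achievable bases is exactly $2^{\rho^*}$. Here $\rho^*$ is the infimum of seed length over output length for Rudich's demi-bits generators (uniform, with infinitely-often polynomial security). Thus safe methods exist if and only if demi-bits of arbitrarily large linear stretch do not. The methods we construct may take exponentially many steps.

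Kolmogorov complexity cannot be computed, but it can be estimated well when the data comes from a known class of sources. Bloem, Mota, de Rooij, Antunes and Adriaans [1] made this precise. They called an approximation *safe* if its error has an exponential tail, and obtained one by summing over all the descriptions that a model class offers.

In practice, one starts from some model and improves it until no further progress is made. The authors of [1] closed by asking whether such a locally optimal model can be safe too. A positive answer would extend their guarantee to the way models are actually fitted.

A bad local optimum in one architecture does not settle this question. We may add parameters, change the penalty or use another update rule, and hope that the bad optima disappear. We therefore study all such designs at once, and compare two quantities:

- The *best base of safety*. We take any method with polynomial-size steps that comes to rest on most data, and charge it the code length reached from its worst starting point. We ask for which $b$ an error of $k$ bits has probability $O(b^{-k})$.
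- The *demi-bit rate* $\rho^*$. A demi-bits generator [2] expands a seed so that its range meets every dense set with short membership proofs. The number $\rho^*\in[0,1]$ measures how short the seed can be, relative to the output.

Our main result is that, for every large enough polynomial time bound on the sources, the first quantity equals $2^{\rho^*}$ (Th. 4). The equality is unconditional, although the value of $\rho^*$ is unknown. Rudich's conjectured super-bit generator [2] would give $\rho^*=0$. In that case no such method is safe, and some source makes every one of them fail on almost all its data of infinitely many lengths (Th. 5).

The upper bound (Th. 1) has a short proof. It combines Berry's paradox with the observation, going back to Johnson, Papadimitriou and Yannakakis [6], that a local optimum is a checkable certificate. Most of the work lies in the converse (Th. 3). There we are given only certificates that exclude compression by a constant *factor*. We must turn them into certificates that exclude an improvement by $k$ *bits*, with the right exponential error. Our tool is a trade-off between the stretch of a generator and the error of nondeterministic tests (Th. 2). The resulting method is slow and artificial. Its purpose is to show that demi-bits are exactly the obstruction.

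The closest earlier results concern efficient algorithms with inverse-polynomial error. Liu and Pass [7] characterized one-way functions by the hardness of time-bounded Kolmogorov complexity. Ilango, Ren and Santhanam [8] did so by the hardness of approximating $K$ on samplable data. Tzameret and Zhang [3] stretched demi-bits by a sublinear amount, and we build on their hybrid argument. Demi-bits of linear and larger stretch serve as assumptions in [4,5]. For neural networks, description lengths have been related to $K$ at the *global* optimum [9,10].

## 1 Sources, Tests and Generators

**Sources** Data are nonempty binary strings, and logarithms have base 2. We write $K$ for prefix complexity with respect to a standard universal machine $U$. We use two textbook facts [12]:

- **(K1)** If $q\ge0$ is computable and $\sum_xq(x)<\infty$, then $K(x)\le-\log q(x)+O(1)$.
- **(K2)** For any semimeasure $p$, we have $p(-\log p(x)-K(x)\ge k)\le2^{-k}$.

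A *source* is the semimeasure sampled by a Turing machine from fair coins. For a polynomial $t(n)\ge n$, the class $C^t$ contains the sources whose machine, whenever it outputs $x$, has taken $O(t(|x|))$ steps. A *polynomial-time source* is a member of some $C^t$.

**Definition 1 ([1])** *A function $f$ is $b$-safe against $p$ if, for some $c$ and all $k\ge0$,*
$$p(f(x)-K(x)\ge k)\le cb^{-k}.$$
*It is* safe *if this holds for some $b>1$. Either property holds against a class if it holds against each member.*

To *pick a length* means to choose $n$ with probability $2^{-2\lfloor\log n\rfloor-1}\ge1/(2n^2)$. The source $\lambda$ picks a length and outputs a uniform string of that length.

**Lemma 1** *For every polynomial $t$ there is a polynomial-time source $\mu$, positive on all strings, such that each $p\in C^t$ satisfies $p\le c_p\mu$ for some constant $c_p$.*

*Proof.* Run $U$ on random bits, and discard an output $x$ if it took more than $|x|\,t(|x|)^2$ steps. This source dominates each $p\in C^t$ on all long enough strings. Let $\mu$ be its average with $\lambda$. □

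**Tests** A *test* is a subset of $\{0,1\}^n$ accepted by a nondeterministic circuit. Its *size* is the size of that circuit, and its *density* is the fraction of strings it contains. At polynomial cost, tests are closed under deterministic preprocessing, existential quantification and monotone threshold combinations.

We need the set lower bound protocol [13], with its coins fixed nonuniformly, and the leftover hash lemma [14]. For the latter, identify $\{0,1\}^s$ with the field of $2^s$ elements, and write $[az]_l$ for the first $l$ bits of the product $az$.

- **(T1)** Let $A$ be a test on pairs $(y,z)$, of size $M$, and let $\Theta>0$. Put $c(y)=|\{z:(y,z)\in A\}|$. Some test of size $\mathrm{poly}(M)$ contains every $y$ with $c(y)\ge\Theta$ and no $y$ with $c(y)\le\Theta/2$.
- **(T2)** Let $Z$ have min-entropy at least $l+d$, with $d\geq0$. Let $a$ be independent of $Z$ and uniform on the field, or on its nonzero elements. Then $(a,[aZ]_l)$ is within statistical distance $2^{-d/2}$ of $a$ followed by $l$ uniform bits.

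Several of our hybrid arguments take the following form.

**Lemma 2** *Consider a property of sequences of at most $\ell$ blocks, each block taken from the same finite set. Suppose it fails for the empty sequence and holds for a fraction $\alpha>0$ of the sequences of length $\ell$. Then some sequence lacks the property, while at least a fraction $\alpha/\ell$ of its one-block extensions have it.*

*Proof.* With probability at least $\alpha$, a random sequence has a position where its prefixes pass from lacking the property to having it. Average over the position, and then over the prefix before it. □

**Generators** We use uniform versions of Rudich's two notions [2], with polynomial security required at infinitely many lengths.

**Definition 2** *A* generator of rate $\rho$*, for rational $0<\rho<1$, is a family $G_n:\{0,1\}^{\lfloor\rho n\rfloor}\to\{0,1\}^n$ computable in time $\mathrm{poly}(n)$. It is* broken *if, for all large $n$, some test of size $\mathrm{poly}(n)$ and density at least $1/\mathrm{poly}(n)$ is disjoint from its range. Otherwise it is a* demi-bits generator*. We let $\rho^*$ be the infimum of the rates of demi-bits generators, with $\rho^*=1$ if there are none.*

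The *advantage* of a test $T$ against a function $g$ is the density of $T$ minus the probability that $g(z)\in T$ for uniform $z$. The sign matters: the test must favor random strings.

**Definition 3** *A* super-bit *is a polynomial-time family $g_k:\{0,1\}^k\to\{0,1\}^{k+1}$ against which no polynomial-size tests have advantage $1/\mathrm{poly}(k)$ for all large $k$.*

Any circuit $g:\{0,1\}^k\to\{0,1\}^{k+1}$ can be *iterated*: output one bit and use the other $k$ as the next seed. The usual hybrid argument applies [2]:

- **(G)** A test with advantage $\varepsilon$ against the $m$-bit iterate of $g$ yields a test with advantage $\varepsilon/m$ against $g$. Its size is polynomial in $m$ and in the sizes of $g$ and the original test.

In particular, if a super-bit exists then $\rho^*=0$.

## 2 Locally Optimal Models

An iterative method holds a state, which describes a model and anything else the method needs to remember. Each state has a code length, and each step tries to reduce it.

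**Definition 4** *An* iterative method *is a family of circuits of size $\mathrm{poly}(n)$, computable from $n$ with no time limit. Given data $x\in\{0,1\}^n$ and a state $\theta$ of fixed length $\mathrm{poly}(n)$, the $n$th circuit returns a rational code length $L(x,\theta)$ and a next state $S(x,\theta)$. We require*
$$L(x,S(x,\theta))\le L(x,\theta),\qquad\sum_x2^{-\min_\theta L(x,\theta)}\le1 .$$
*A state is a* local optimum *for $x$ if $S(x,\theta)=\theta$.*

The second requirement is Kraft's inequality. By (K1), it makes every $L(x,\theta)$ an upper bound on $K(x)$, up to a constant.

**Definition 5** *Along any trajectory, $L$ is eventually constant. Let $W(x)$ be the largest such final value over all starting states. The method is ($b$-)*safe *if $W$ is. It* stops on $x$ *if every trajectory reaches a local optimum. It* stops on a source $p$ *if the strings of length $n$ on which it does not stop have total probability $O(n^{-3})$, and on a class if it stops on each member.*

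**Example 1** Let $p_\theta$ be a family of distributions with efficiently computable likelihoods, such as autoregressive networks of polynomial size and precision. Let $L$ be the length of a prefix code for $\theta$, plus $-\log p_\theta(x)$ rounded up to the working precision. Let $S$ try an efficiently computable gradient or EM step, and keep it only if $L$ decreases. This is an iterative method, and it stops on every $x$.

Both the worst starting point and the stopping requirement are needed to make the question meaningful. With a prescribed start, a method could scan all models once and keep the best. With no need to stop, it could scan them forever.

A local optimum in our sense is any point where the update rule is stuck. This may include degenerate saddle points, so our results are compatible with landscapes whose true local minima are all global (see [11]).

## 3 Unsafe Local Optima

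We want one source that defeats every method. To obtain it, we first give all generators a common time bound, using the direct product argument of [3].

**Lemma 3** *If there is a demi-bits generator of rate $\rho$, then for every rational $\rho'\in(\rho,1)$ there is one of rate $\rho'$ that runs in time $O(n^2)$.*

*Proof.* Let $G_m$ run in time $O(m^c)$, with $c$ a positive integer. To produce $n$ bits, put $m=\lfloor n^{1/(2c)}\rfloor$. Concatenate $\lfloor n/m\rfloor$ outputs of $G_m$ on separate seeds, and copy the remaining bits from the seed. For large $n$ this uses at most $\rho n+m\le\lfloor\rho'n\rfloor$ seed bits, and it meets the time bound.

Suppose that a test $T$ breaks the new generator at $n=m^{2c}$. Fix the copied bits so that the density does not drop. Call a sequence of $m$-bit blocks *extendable* if outputs of $G_m$ can complete it to a member of $T$. The empty sequence is not extendable.

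By Lemma 2, some non-extendable sequence becomes extendable for a $1/\mathrm{poly}(m)$ fraction of the next blocks. These blocks form a polynomial-size test, since the remaining seeds can be guessed. None of them is an output of $G_m$. So if the new generator is broken, then $G$ is broken too. □

**Theorem 1** *There is a polynomial-time source $\mu_0$ with the following property. If a method has a local optimum for at least half of the strings of each large length, then it is not $b$-safe against $\mu_0$ for any $b>2^{\rho^*}$.*

*Proof.* Take $\mu_0$ from Lemma 1 with $t(n)=n^3$. If $b\le2$, Lemma 3 gives a demi-bits generator $G$ of rate $\rho<\log b$ that runs in time $O(n^2)$. If $b>2$, let $G$ be the identity and put $\rho=1$. Let $p$ pick a length $n$ and apply $G_n$ to a uniform seed. Since $p\le c_p\mu_0$, it suffices to refute $b$-safety against $p$.

Let $A_n$ contain the strings of length $n$ that have a local optimum with $L\ge n-2$. This is a polynomial-size test. By Kraft's inequality, at most a quarter of the strings have any state with $L<n-2$. Hence $A_n$ has density at least $1/4$, and it meets the range of $G_n$ for infinitely many $n$.

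For these $n$, let $x_n$ be the first string in the intersection. It can be computed from $n$, so
$$W(x_n)-K(x_n)\ge n-2\log n-O(1),\qquad p(x_n)\ge2^{-\rho n}/(2n^2).$$
As $\rho<\log b$, this contradicts $b$-safety. □

## 4 Trading Stretch for Error

Suppose now that $\rho<\rho^*$. We can then reject *all* outputs of a generator that stretches by a factor $1/\rho$. In this section we show that we can reject *nearly all* outputs of a generator that adds far fewer bits.

The natural approach is to chain the weak generator, feeding part of each output back into the next seed [15]. An ordinary hybrid argument then gives only an inverse-polynomial advantage. We feed back a *hash value* of the next seed instead, and let the test guess a seed with that hash value. A guess can find seeds that are exponentially rare, which is how the exponential error bound arises.

For this we need hash functions with very short descriptions. A *block map* on $(\{0,1\}^s)^M$ is a map
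$$E(z_1,\dots,z_M)=[az_1]_{l_1}\cdots[az_M]_{l_M},\qquad a\ne0,\quad0\le l_j\le s .$$

**Lemma 4**† *Let $1\le s\le M$ with $M\ge2$, and put $e=3\lceil\log M\rceil+6$. Let $k\ge0$ be an integer, and let $B\subseteq(\{0,1\}^s)^M$ have at least $2^{k+Me}$ elements. Then some block map with $k$ output bits sends $B$ onto more than half of $\{0,1\}^k$.*

(Statements marked † are proved in the appendix.)

**Theorem 2** *Fix a rational $\rho$ with $0<\rho<\rho^*$, and put $\gamma=\rho/(1-\rho)$. Let $G:\{0,1\}^s\to\{0,1\}^v$ be a circuit of size at most $M$, where $1\le s<v\le M$ and $\gamma(v-s)\le s$. There is a test $T$ of size $\mathrm{poly}(M)$ and density at least $1/\mathrm{poly}(M)$ with*
$$\Pr_z[G(z)\in T]\le\mathrm{poly}(M)\,2^{-\gamma(v-s)} .$$
*The polynomials depend only on $\rho$.*

*Proof.* Take $e$ from Lemma 4, and set
$$h=\left\lceil s-\gamma(v-s)+\frac e{1-\rho}\right\rceil\ge0 .$$
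If $h>s$, then $2^{-\gamma(v-s)}\ge1/\mathrm{poly}(M)$, and we let $T$ contain everything. So assume $h\le s$. The choice of $h$ gives
$$s-h+e\le\rho(v-h).\tag{1}$$

*Step 1: a chain of rate $\rho$.* Write $\overline G(z)=G(z_1)\cdots G(z_M)$ and $d=M(v-h)$. A *round* starts from a string $u\in\{0,1\}^{Mh}$. It chooses a block map $E$ and a tuple $z$ with $E(z)=u$. It then splits $\overline G(z)=yu'$ with $|y|=d$, prints $y$, and passes $u'$ to the next round.

Given $u$, the choice is determined by $a$, the lengths $l_j$, and the $M(s-h)$ bits of the products $az_j$ that $E$ discards. From these, $z$ is recovered by dividing by $a$. By (1), the number of bits needed is at most
$$M(s-h+\lceil\log M\rceil+2)\le\rho d-1 .$$

So each round saves a bit relative to rate $\rho$. Take $\ell=M^c$ rounds, for a large constant $c$, and put $m=\ell d$. The savings pay for describing $G$, the parameters and the initial $u$. Every string printed by $\ell$ rounds therefore has a program of length at most $\lfloor\rho m\rfloor$ that runs on $U$ within $m^3$ steps.

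Consider the generator of rate $\rho$ that runs $U$ on its seed for $m^3$ steps, ignoring unread bits. It returns the output if that has length $m$, and $0^m$ otherwise. This generator does not depend on $G$, and it is broken because $\rho<\rho^*$. We obtain a test $N\subseteq\{0,1\}^m$, of size $\mathrm{poly}(M)$ and density $\alpha\ge1/\mathrm{poly}(M)$, that contains no string printed by $\ell$ rounds.

*Step 2: a test for $\overline G$.* For a sequence $w$ of $i$ blocks of $d$ bits, define
$$Q(w)=\{u:\text{some }\ell-i\text{ rounds from }u\text{ print a }w'\text{ with }ww'\in N\}.$$
Call $w$ *good* if $Q(w)$ contains more than half of $\{0,1\}^{Mh}$. The empty sequence has $Q=\emptyset$. A sequence of $\ell$ blocks is good exactly when it lies in $N$. By Lemma 2, we can fix a $w$ that is not good, such that $wy$ is good for at least a fraction $\alpha/\ell$ of the blocks $y$. Put
$$A=\{yu':u'\in Q(wy)\}\subseteq\{0,1\}^{Mv}.$$
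This is a test of size $\mathrm{poly}(M)$: guess the remaining rounds and a witness for $N$. Its density is at least $\alpha/(2\ell)$.

Let $B=\{z:\overline G(z)\in A\}$. If $z\in B$ and $E$ is any block map with $Mh$ output bits, then a round starting from $E(z)$ may choose $z$. Hence $E(B)\subseteq Q(w)$. Since $w$ is not good, Lemma 4 gives
$$|B|<2^{M(h+e)}.\tag{2}$$

*Step 3: a test for $G$.* For a sequence $\mathbf y$ of $i$ blocks of $v$ bits, let $c(\mathbf y)$ count the tuples $(z_{i+1},\dots,z_M)$ with $\mathbf y\,G(z_{i+1})\cdots G(z_M)\in A$. Call $\mathbf y$ *heavy* if
$$c(\mathbf y)\ge\Theta_i:=2^{(M-i)(h+e)}.$$
The empty sequence is not heavy, by (2). A sequence of $M$ blocks is heavy exactly when it lies in $A$. By Lemma 2, some $\mathbf y$ of length $i$ is not heavy, while a $1/\mathrm{poly}(M)$ fraction of its extensions $\mathbf yy'$ are.

By (T1), some polynomial-size test $T$ contains all these blocks $y'$, and only blocks with $c(\mathbf yy')>\Theta_{i+1}/2$. But
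$$\sum_{z\in\{0,1\}^s}c(\mathbf y\,G(z))=c(\mathbf y)<\Theta_i .$$
So at most $2\Theta_i/\Theta_{i+1}=2^{h+e+1}$ seeds have $G(z)\in T$. Dividing by $2^s$ gives the bound. □

## 5 A Safe Iterative Method

Fix a polynomial $t$ and the source $\mu$ of Lemma 1. Write
$$\kappa(x)=-\log\mu(x),\qquad\sigma(x)=\lceil\kappa(x)\rceil .$$
For each $n$ we can construct, in polynomial time, a circuit with $R=\mathrm{poly}(n)$ random inputs that outputs each $x\in\{0,1\}^n$ with probability $\mu(x)$, and a failure symbol otherwise. In particular $0\le\sigma(x)\le R$. The tests in this section are subsets of $\{0,1\}^n$, with $n$ sufficiently large.

A method holding a code of about $v$ bits should stop only when it has evidence that $\sigma(x)$ is not much smaller than $v$. We use two kinds of evidence. The first controls large gaps.

**Lemma 5** *Let $\rho$ and $\gamma$ be as in Theorem 2. For all integers $0\le s\le R$ and $v\le R$, some test of size $\mathrm{poly}(n)$ omits at most $2^v$ strings, and contains at most $\mathrm{poly}(n)\,2^{s-\gamma(v-s)}$ strings with $\sigma(x)\le s$.*

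*Proof.* We first cover $X=\{x:\sigma(x)\le s\}$ by hashing, as in [17]. Choose a random affine map from $\{0,1\}^{s+1}$ to the sampler's inputs. For $x\in X$, the expected number of points that produce $x$ is at least 2. By pairwise independence and Chebyshev's inequality, $x$ is missed with probability at most $1/2$. Some choice of $n+1$ maps therefore covers $X$. This gives a polynomial-size circuit $F:\{0,1\}^{s'}\to\{0,1\}^n$, with $s'=s+O(\log n)$, whose range includes $X$.

Put $v'=v-d$, with $d=O(\log n)$ chosen below. If $v'\le s'$, the test containing everything suffices, because $|X|\le2^s$. Otherwise, embed $\{0,1\}^n$ in the field of $2^f$ elements, with $f=n+\lceil(1+\gamma)R\rceil$. Apply Theorem 2 to
$$G(a,z)=(a,[aF(z)]_{v'}).$$
We get a test $T_0$ of density at least $\alpha=1/\mathrm{poly}(n)$, where $\alpha$ does not depend on $v'$. It accepts the outputs of at most $\mathrm{poly}(n)\,2^{f+s'-\gamma(v'-s')}$ seeds. Set $d=2\lceil\log(2/\alpha)\rceil$.

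Let $\varphi(x)$ be the fraction of $a$ with $(a,[ax]_{v'})\in T_0$. By (T1), some test $T$ contains every $x$ with $\varphi(x)\ge\alpha/2$, and only $x$ with $\varphi(x)>\alpha/4$. Each member of $T\cap X$ accounts for more than $\alpha2^f/4$ accepted seeds. This gives the bound on $|T\cap X|$.

If $T$ omitted more than $2^v$ strings, (T2) would make the average of $\varphi$ over them at least $\alpha-2^{-d/2}\ge\alpha/2$. This is impossible, since $\varphi<\alpha/2$ on each of them. □

Because of its polynomial factor, Lemma 5 says nothing about gaps of $O(\log n)$ bits. Definition 1 does not allow us to ignore these, so we need a second kind of test. Its proof adapts the false-entropy construction of [14] and the minimax proof of the hard-core lemma [18].

**Lemma 6**† *Suppose that no super-bit exists. For every constant $c$ and all $0\le v\le R$, there is a test $F_v$ of size $\mathrm{poly}(n)$ such that, among strings of length $n$,*
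$$\mu(x\notin F_v,\ \sigma(x)\ge v)\le n^{-c},\qquad\mu(x\in F_v,\ \sigma(x)\le v-3)\le n^{-c}.$$

Next, we show that any such tests can serve as the stopping rule of a method.

**Lemma 7** *Let $D_0,\dots,D_R$ be polynomial-size tests whose circuits are computable from $n$. There is an iterative method with integer code lengths such that:*

1. *either $W(x)\le\sigma(x)+1$ or $x\in D_{W(x)-1}$;*
2. *it stops on $x$ if $x\in D_v$ for all $v\le\sigma(x)$.*

*Proof.* By (T1), there are polynomial-size tests $V_v$ that contain every $x$ with $\mu(x)\ge2^{-v}$ and no $x$ with $\mu(x)\le2^{-v-1}$. Their circuits can be found by exhaustive search.

A state is a triple $(v,w,i)$. Its *value* is $v$ if $v\le R$ and $w$ witnesses $x\in V_v$, and $R$ otherwise. Let $L$ be the value plus 1. Then $L\ge\kappa(x)$, so Kraft's inequality holds. The least value is at most $\sigma(x)$.

The string $i$ is a cyclic counter, long enough to encode any pair $(v',w')$ or any witness for one of the tests $D_v$. At a state of value $u$, the step is as follows. If $i$ witnesses $x\in D_u$, do nothing. Otherwise, adopt the pair encoded by $i$ if it has a smaller value, and in either case increment $i$.

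After one cycle of the counter, a trajectory has stopped or reached the least value. This proves the first claim. During a second cycle it finds a stopping witness for that value, if one exists. This proves the second. □

We can now bound the error on every string. The bound is in terms of $\kappa(x)-K(x)$, a form of computational depth [19].

**Theorem 3** *If $0<\rho<\rho^*$, there is an iterative method that stops on $C^t$ and satisfies, for every $x$,*
$$W(x)-K(x)\le\frac{\kappa(x)-K(x)}{\rho}+O(1).\tag{3}$$
*This method is $2^\rho$-safe against $C^t$.*

*Proof.* Since $\kappa-K$ is bounded below, we may increase $\rho$ and assume it is rational. Choose a rational $\rho_2\in(\rho,\rho^*)$, and a number $\gamma_1$ with
$$\gamma:=\frac\rho{1-\rho}<\gamma_1<\gamma_2:=\frac{\rho_2}{1-\rho_2}.$$

Put $d=\lceil\log(n^3(R+1)^2)\rceil$. Let $T_{s,v}$ be the test of Lemma 5 for $\rho_2$, $s$ and $v-d$. As $\rho^*>0$, no super-bit exists, so Lemma 6 supplies tests $F_v$ for a constant $c$ that we choose last. Define
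$$D_v=F_v\cap\bigcap_{s=0}^RT_{s,v}.$$
With the polynomial bounds fixed, the required properties of these tests are decidable, so exhaustive search finds their circuits. For the finitely many small $n$, let $D_v$ contain everything. Take the method of Lemma 7.

*Stopping.* A string with $\sigma(x)\ge v$ has probability at most $2^{1-v}$. So the strings of length $n$ on which the method does not stop have $\mu$-probability at most
$$\sum_{v=0}^R\left(n^{-c}+(R+1)2^{v-d}2^{1-v}\right)=O(n^{-3}),$$
provided $c$ is large. By Lemma 1, the method stops on $C^t$.

*Error.* For $j\ge3$, let $E_{n,j}$ contain the strings of length $n$ with $W(x)=\sigma(x)+1+j$. Each of them lies in $D_{\sigma(x)+j}$. Summing the bounds of Lemmas 6 and 5 over the values of $\sigma(x)$ gives
$$\mu(E_{n,j})\le\min\left\{(R+1)n^{-c},\ n^a2^{-\gamma_2j}\right\},$$
where the constant $a$ does not depend on $c$.

The minimum is at most the geometric mean with weight $\gamma_1/\gamma_2$ on the second term. For large enough $c$ and $n$, this mean is at most $n^{-2}2^{-\gamma_1j}$. On $E_{n,j}$ we have $W-\kappa<j+2$, and outside all these sets $W-\kappa<4$. Hence
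$$\sum_x\mu(x)\,2^{\gamma(W(x)-\kappa(x))}<\infty .$$
The summand is computable, so (K1) gives $K\le\kappa-\gamma(W-\kappa)+O(1)$. Since $\gamma/(1+\gamma)=\rho$, this rearranges to (3).

Finally, for $p\in C^t$, inequality (3) and (K2) give
$$p(W-K\ge k)\le c_p\,\mu\bigl(\kappa-K\ge\rho k-O(1)\bigr)=O(2^{-\rho k}).\qquad\square$$

The two bounds match, which gives our main result.

**Theorem 4** *There is a polynomial $t_0$ such that, for every polynomial $t\ge t_0$,*
$$\sup\{b\ge1:\text{some iterative method stops on }C^t\text{ and is }b\text{-safe against }C^t\}=2^{\rho^*}.$$
*Moreover, some iterative method stops on $C^t$ and is safe against $C^t$ if and only if $\rho^*>0$.*

*Proof.* Choose $t_0$ so that $C^{t_0}$ contains $\lambda$ and $\mu_0$. A method that stops on $\lambda$ has a local optimum for all but a fraction $O(1/n)$ of the strings of length $n$. Theorem 1 therefore excludes every $b>2^{\rho^*}$, using the same source $\mu_0$ for all of them. Theorem 3 achieves every $b$ with $1<b<2^{\rho^*}$, and $b=1$ is trivial. □

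The failure in Theorem 1 may be confined to rare strings. Whether failure is *typical* is decided by Rudich's stronger notion.

**Theorem 5**†

1. *Suppose a super-bit exists. For every $\varepsilon>0$ there is a polynomial-time source whose outputs of length $n$ satisfy $K(x)\le n^\varepsilon+O(\log n)$, with the following property. For every method that stops on $\lambda$, there are infinitely many $n$ at which $W(x)\ge n-\log n$ with probability $1-O(1/n)$, given $|x|=n$.*
2. *Suppose no super-bit exists. For every polynomial-time source $p$ and constant $c$, some method stops on $p$ and satisfies $W(x)\le-\log p(x)+O(1)$, except on strings of total probability $O(n^{-c})$ at length $n$.*

## 6 Discussion

We have shown that the question of [1], read as a guarantee from every starting point, is equivalent to a question about pseudorandomness. If demi-bits of arbitrarily large linear stretch exist, no polynomial amount of overparametrization makes all local optima safe against general efficient sources. Otherwise safe methods exist, and their best tail exponent is $\rho^*$.

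This also shows what an unconditional answer would involve. A safe method would rule out super-bits. A proof that none exists would show $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, since otherwise the complement of a generator's range is itself a test.

The positive direction has limits. Our method uses circuits found by exhaustive search and may take exponentially many steps. On rare inputs it circles forever at its best code length. We have not shown that the threshold can be approached by a method that stops on every input, or by gradient descent on a natural architecture. Nor have we determined whether the supremum is attained when $\rho^*>0$.

The negative direction leaves room for restricted model classes and for well-chosen initializations. If Rudich's conjecture is right, a safety proof for an iterative method must use some such additional structure.

## References

1. Bloem, P., Mota, F., de Rooij, S., Antunes, L., Adriaans, P.: A safe approximation for Kolmogorov complexity. In: ALT (2014)
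2. Rudich, S.: Super-bits, demi-bits, and NP/qpoly-natural proofs. In: RANDOM (1997)
3. Tzameret, I., Zhang, L.-M.: Stretching demi-bits and nondeterministic-secure pseudorandomness. In: ITCS (2024). arXiv:2304.14700
4. Ren, H., Wang, Y., Zhong, Y.: Hardness of range avoidance and proof complexity generators from demi-bits. arXiv:2511.14061 (2025)
5. Li, X., Ren, H., Zhong, Y.: Many proof complexity generators inside one demi-bits generator. arXiv:2609.23228 (2026)
6. Johnson, D.S., Papadimitriou, C.H., Yannakakis, M.: How easy is local search? Journal of Computer and System Sciences **37** (1988) 79–100
7. Liu, Y., Pass, R.: On one-way functions and Kolmogorov complexity. In: FOCS (2020)
8. Ilango, R., Ren, H., Santhanam, R.: Robustness of average-case meta-complexity via pseudorandomness. In: STOC (2022)
9. Shaw, P., Cohan, J., Eisenstein, J., Toutanova, K.: Bridging Kolmogorov complexity and deep learning: asymptotically optimal description length objectives for transformers. Preprint (2025)
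10. Musat, T.: Minimum neural weight norm = Kolmogorov complexity. arXiv:2605.10878 (2026)
11. Furman, Z., Wäldchen, S., Bei, Y., Hodgkinson, L.: Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057 (2026)
12. Li, M., Vitányi, P.: An Introduction to Kolmogorov Complexity and Its Applications. 3rd edn. Springer (2008)
13. Goldwasser, S., Sipser, M.: Private coins versus public coins in interactive proof systems. In: STOC (1986)
14. Håstad, J., Impagliazzo, R., Levin, L.A., Luby, M.: A pseudorandom generator from any one-way function. SIAM Journal on Computing **28**(4) (1999) 1364–1396
15. Blum, M., Micali, S.: How to generate cryptographically strong sequences of pseudo-random bits. SIAM Journal on Computing **13**(4) (1984) 850–864
16. Chor, B., Goldreich, O.: Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM Journal on Computing **17**(2) (1988) 230–261
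17. Lu, Z., Oliveira, I.C., Zimand, M.: Optimal coding theorems in time-bounded Kolmogorov complexity. In: ICALP (2022)
18. Impagliazzo, R.: Hard-core distributions for somewhat hard problems. In: FOCS (1995)
19. Antunes, L., Fortnow, L., van Melkebeek, D., Vinodchandran, N.V.: Computational depth: concept and applications. Theoretical Computer Science **354**(3) (2006) 391–404

## A Appendix

### Block Maps (Lemma 4)

*Proof.* We find a block source [16] inside $B$. Put $B_M=B$, and proceed for $j=M,\dots,1$. Group the prefixes of $j-1$ blocks that occur in $B_j$ by the integer part of the logarithm of their number of extensions in $B_j$. There are at most $s+1$ groups. Let $B_{j-1}$ be the group that accounts for the most members of $B_j$, and let $h_j$ be its label. Then
$$|B_j|\le(s+1)\,2^{h_j+1}|B_{j-1}|.$$
Put $d=2\lceil\log M\rceil+4$. Since $|B_0|=1$, we obtain
$$\sum_jh_j\ge\log|B|-M(\log M+2)\ge k+Md .$$
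We can thus choose integers $0\le l_j\le\max(0,h_j-d)$ with sum $k$.

Sample $Z\in B$ block by block, each time extending the current member of $B_{j-1}$ uniformly to a member of $B_j$. Given the earlier blocks, $Z_j$ has min-entropy at least $h_j$. Choose $a\ne0$ uniformly, and replace the strings $[aZ_j]_{l_j}$ by uniform bits, from the last to the first. By (T2), each replacement changes the joint distribution with $a$ by at most $2^{-d/2}\le1/(4M)$.

For some $a$, then, $E(Z)$ is within $1/4$ of uniform. Its support contains at least three quarters of $\{0,1\}^k$. □

### Tests for Small Gaps (Lemma 6)

Let $P$ be the output distribution of the sampling circuit of Section 5. We encode its outcomes, including failure, in $n+1$ bits. We write $H$ for Shannon entropy.

**Lemma 8** *Suppose no super-bit exists, and let $1/\eta$ be a polynomial in $n$ with positive integer values. Let $n$ be large, and let $Q\ge P/2$ be a distribution with the same support as $P$ and with $H(Q)\ge H(P)+\eta$. Then some test $T$ of size $\mathrm{poly}(n)$ has $Q(T)-P(T)\ge1/\mathrm{poly}(n)$. The polynomials do not depend on $Q$.*

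*Proof.* Put $\Delta=4n(R+1)^2/\eta$ and $M=8\Delta/\eta$. On the support, $-\log P$ and $-\log Q$ lie in $[0,R+1]$. By Hoeffding's inequality, the code length of $M$ independent samples from either distribution is within $\Delta$ of its mean, except with probability $2e^{-n}$.

For $r\in\{0,1\}^{MR}$, let $X(r)$ be the resulting $M$ samples from $P$. For each integer $j\ge0$ for which the lengths below are valid, define
$$g_j(a,a',r)=\bigl(a,\ a',\ [aX(r)]_{j+2\Delta+1},\ [a'r]_{MR-j-2\Delta}\bigr).$$
These $J\le\mathrm{poly}(n)$ circuits have a common seed length $k$, and each adds one bit.

We claim that each $g_j$ admits a polynomial-size test with advantage $1/\mathrm{poly}(n)$. Iterate each of them to $Jk+1$ bits, and take the exclusive or of the results on independent seeds. Pad the seed length to a fixed power of $n$, copying the padding to the output. At all other seed lengths, append a zero. This polynomial-time family is not a super-bit, so for all large $n$ some polynomial-size test has advantage $1/\mathrm{poly}(n)$ against it. Given $j$, fix the padding and the other seeds so as to preserve the advantage, and apply (G). This proves the claim.

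Now take $j=\lceil MH(P)\rceil$. The lengths are valid, because $MH(P)+8\Delta\le MH(Q)\le M\min(R,n+1)$. For a random tuple $X$, write
$$Y(X)=\bigl(a,\ a',\ [aX]_{j+2\Delta+1},\ u\bigr),$$
where $u$ is a uniform string of $MR-j-2\Delta$ bits.

Given a typical value of $X(r)$, the string $r$ has min-entropy at least $MR-j-\Delta$. By (T2), the output of $g_j$ is within $2^{-\Omega(n)}$ of $Y(X)$ with $X\sim P^M$. On the other hand, $Q^M$ is within $2^{-\Omega(n)}$ of having min-entropy at least $j+7\Delta-2$. By (T2) again, $Y(X)$ with $X\sim Q^M$ is within $2^{-\Omega(n)}$ of uniform.

The test against $g_j$ therefore accepts $Y(X)$ more often under $Q^M$ than under $P^M$, by $1/\mathrm{poly}(n)$. Change the coordinates of $X$ from $P$ to $Q$ one at a time. One change accounts for at least a $1/M$ share of the increase. Fixing the other coordinates and $a,a',u$ suitably gives $T$. □

*Proof of Lemma 6.* We may take $c$ to be a positive integer. Put $\delta=n^{-c}$ and $\eta=\delta/3$. Call an outcome *rare* if $P(x)\le2^{1-v}$, and *common* if $P(x)\ge2^{3-v}$. Strings with $\sigma(x)\ge v$ are rare, and those with $\sigma(x)\le v-3$ are common. If either kind has total probability below $\delta$, a constant test suffices.

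Otherwise, let $\mathcal A$ and $\mathcal B$ be the sets of distributions bounded by $P/\delta$ and supported on the common and the rare outcomes, respectively. Both sets are nonempty, compact and convex.

For $A\in\mathcal A$ and $B\in\mathcal B$, put $Q=P+\eta(B-A)$. Then $Q\ge2P/3$, and $Q$ has the same support as $P$. Bounding relative entropy by the $\chi^2$ divergence gives
$$D(Q\|P)\le\frac{\eta^2}{\ln2}\sum_x\frac{A(x)^2+B(x)^2}{P(x)}\le\frac{2\eta^2}{\delta\ln2}\le\eta .$$
Under $P$, a rare outcome costs at least two bits more than a common one. Therefore
$$H(Q)=\mathbb E_Q[-\log P]-D(Q\|P)\ge H(P)+2\eta-\eta .$$
Lemma 8 now gives a polynomial-size test with $B(T)-A(T)\ge\varepsilon$, where $\varepsilon=1/\mathrm{poly}(n)$ does not depend on $A$, $B$ or $v$.

By the minimax theorem, some distribution over these tests has an acceptance probability $g(x)$ with $\mathbb E_Bg-\mathbb E_Ag\ge\varepsilon$ for all $A$ and $B$. Let $\alpha=\max_A\mathbb E_Ag$. The common outcomes with $g>\alpha$ have probability below $\delta$. Otherwise $P$ conditioned on them would belong to $\mathcal A$ and have mean above $\alpha$. In the same way, the rare outcomes with $g<\alpha+\varepsilon$ have probability below $\delta$.

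By Hoeffding's inequality and a union bound, some list of $O(n/\varepsilon^2)$ tests has an accepting fraction within $\varepsilon/4$ of $g(x)$ for every $x$. Let $F_v$ accept when this fraction is at least $\alpha+\varepsilon/2$. This is a monotone threshold of tests, so it is a polynomial-size test, and it satisfies both bounds. □

### Typical Data (Theorem 5)

*Proof.* For the first part, we may assume that $\varepsilon<1$ is rational. The source picks a length $n$ and iterates the super-bit from a uniform seed of $\lceil n^\varepsilon\rceil$ bits to $n$ bits. Its outputs have the stated complexity.

The strings that have a local optimum with $L\ge n-\log n$ form a polynomial-size test. It has density $1-O(1/n)$, by Kraft's inequality and because the method stops on $\lambda$. By (G), its advantage against the iterate is below $1/n$ for infinitely many $n$. At these lengths it contains the source's output with probability $1-O(1/n)$.

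For the second part, choose $t$ with $p\in C^t$. Apply Lemma 7 with $D_v=F_v$, using a large enough constant in Lemma 6 and finding the circuits by exhaustive search. Sum the two bounds of Lemma 6 over $v$. Outside a set of $\mu$-probability $O(n^{-\max(c,3)})$ at length $n$, the method stops and $W(x)\le\sigma(x)+3$. The claim follows from $p\le c_p\mu$. □
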